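# Risk Rewriting Is Nearly Minimax Optimal: Comparisons of PU, NU and PN Learning beyond Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be trained from any two of *positive* (P), *negative* (N) and *unlabeled* (U) data by rewriting its risk in terms of the data at hand. The three choices have been compared through Rademacher upper bounds, which leaves open whether a smaller bound means an easier problem. We prove that it does, up to one logarithm, once the rewrite may be biased. Consider any function class and any symmetric convex model of the class-conditional densities, centered where the classifiers tie. Then the best bound of the form "bias plus Rademacher complexity" is within $O(\log n)$ of the *minimax* estimation error, at all sample sizes. A factor $\log n/\log\log n$ is unavoidable, and a localized version needs no tie. It follows that PN learning is as hard as the harder class, whereas PU and NU learning with infinite U data depend only on the *intersection* of the two class models. For smooth densities we determine the exact rate in all three sample sizes. Both PU and NU learning can be nearly parametric while PN learning suffers the curse of dimensionality.

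## 1 Introduction

*Risk rewriting* is the standard approach to positive-unlabeled (PU) learning [2] and to weakly supervised learning in general [3]. The risk is expressed through expectations over the available data, and its empirical version is minimized. Niu et al. [1] used this approach to ask when PU learning outperforms ordinary PN learning. They obtained estimation error bounds proportional to
$$
\frac{\pi}{\sqrt{n_+}}+\frac{1-\pi}{\sqrt{n_-}},\qquad \frac{2\pi}{\sqrt{n_+}}+\frac1{\sqrt{n_{\rm u}}},\qquad \frac{2(1-\pi)}{\sqrt{n_-}}+\frac1{\sqrt{n_{\rm u}}}\tag{1}
$$
for PN, PU and NU learning, where $\pi$ is the class-prior probability. They then ranked the methods by these bounds.

Such a ranking has two gaps. A bound may be loose, and another learner may use the same data far better than any rewrite. The second gap matters whenever something is known about the two classes, because (1) makes no use of such knowledge. This paper closes both gaps for a broad family of models.

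**Problem settings.** As in [1], $\pi$ is known. The P, N and U data are drawn independently from $p_+$, $p_-$ and $p_{\rm u}=\pi p_++(1-\pi)p_-$, and the learner returns a member of a class $\mathcal G$. We allow $\mathcal G$ to contain all classifiers, in which case the benchmark is the Bayes risk.

Knowledge about the classes is expressed by a *model*, that is, a convex set of pairs $(p_+,p_-)$ symmetric about a reference pair. Examples are Hölder, Sobolev, Besov and kernel balls around the reference, possibly of different types for the two classes.

**Contributions.** Our results are the following, where $n$ is essentially the total sample size.

- *Optimality of rewriting.* If the classifiers tie at the reference pair, the best Rademacher bound over all rewrites equals the minimax estimation error up to $O(\log n)$ (Theorem 2). The factor cannot be improved beyond $\log n/\log\log n$ (Theorem 3). A localized bound handles every reference pair and every $\pi$ (Theorem 4).
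- *Comparisons.* PN learning must resolve every variation of either class. With infinite U data, PU and NU learning must resolve only the variations that both classes admit (Theorems 5 and 6).
- *Exact rates.* For anisotropic Hölder densities we find the minimax excess risk, up to constants, for all $(n_+,n_-,n_{\rm u})$ (Theorem 8).

Earlier refinements of [1] minimize the variance among *unbiased* rewrites [4, 5]. Lower bounds for PU learning are known for worst-case distributions and VC classes [6, 7]. The effect of U data on minimax rates has been studied for particular families [8, 9].

The closest results in statistics concern a *single* linear functional on a convex model, for which linear estimators are nearly minimax [10, 11, 12]. Learning requires controlling all risks at once. The polyhedral estimates of Juditsky and Nemirovski [13] do this for norm losses and are nearly optimal for certain structured sets and norms. Hu et al. [14] treat arbitrary classes in a related problem, with polynomial losses in the accuracy. Theorem 2 needs no such structure and loses one logarithm. Moreover, its lower bound applies to learners that only select a classifier and estimate no risk.

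**Organization.** Section 2 defines rewrites. Section 3 gives the risk bounds and comparisons, and Section 4 treats smooth densities. The longer proofs are in Appendix A.

## 2 Rewritten estimators of the risk

Index the sources by $s\in\{+,-,{\rm u}\}$, and put $\pi_+=\pi$, $\pi_-=1-\pi$ and $\pi_{\rm u}=1$. A *design* is a triple $\mathbf n=(n_+,n_-,n_{\rm u})$ with at least two nonzero entries. We allow $n_{\rm u}=\infty$, meaning that $p_{\rm u}$ is known. A source is *observed* if $n_s>0$ and *sampled* if $0<n_s<\infty$. Let $n$ be $2$ plus the sum of the finite sizes.

Fix reference densities $q_+,q_-$, and let $q_{\rm u}=\pi q_++(1-\pi)q_-$. A *perturbation* $\mu=(\mu_+,\mu_-)\in L^1\times L^1$ defines
$$
\mu_{\rm u}=\mu_++\mu_-,\qquad p_s^\mu=q_s+\mu_s/\pi_s .
$$
A *model* is a nonempty closed convex set $K=-K$ of perturbations for which $p^\mu_\pm$ are densities. Symmetry forces
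$$
|\mu_s|\le\pi_sq_s\qquad(\mu\in K),\tag{2}
$$
so $K$ is weakly compact.

Let the loss $\ell$ take values in $[0,1]$. The risk under $\mu$ is
$$
R_\mu(g)=R_0(g)+L_g(\mu),\qquad L_g(\mu)=\int\ell(g,+1)\mu_++\int\ell(g,-1)\mu_- .
$$
With $R^*_\mu=\inf_{g\in\mathcal G}R_\mu(g)$, the *minimax estimation error* is
$$
M(K,\mathbf n)=\inf_{\hat g}\sup_{\mu\in K}\mathbb E\big[R_\mu(\hat g)-R^*_\mu\big].
$$
The infimum is over all randomized learners with values in $\mathcal G$.

We assume throughout that $\mathcal G$ is totally bounded for the pseudometric $\sup_{\mu\in K}|R_\mu(g)-R_\mu(g')|$. This holds for every $\mathcal G$ if $K$ is compact in $L^1$. It holds for every $K$ if the losses are totally bounded in $L^1(q_{\rm u})$, as for VC classes.

A *rewrite* $\Phi$ assigns to each $g$ a bounded function $\varphi_{g,s}$ for each observed source. Write $\widehat P_s$ for the empirical distribution, or for the true distribution if $n_s=\infty$. The associated estimator is
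$$
\widehat R_\Phi(g)=R_0(g)+\sum_{s\text{ observed}}\pi_s\Big(\int\varphi_{g,s}\,d\widehat P_s-\int\varphi_{g,s}\,q_s\Big).
$$
Its mean is $R_0(g)+\langle\varphi_g,\mu\rangle$, where $\langle\varphi,\mu\rangle=\sum_{s\text{ observed}}\int\varphi_s\mu_s$.

Let $\mathfrak R_{m,q}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i\le m}\sigma_if(X_i)$ be the Rademacher complexity, with $X_i\sim q$ and uniform signs $\sigma_i$. Put $\Phi_s=\{\varphi_{g,s}\}_g$. The *bound* of $\Phi$, and the best such bound, are
$$
V(\Phi)=\sup_{g,\ \mu\in K}\big|L_g(\mu)-\langle\varphi_g,\mu\rangle\big|+\sum_{s\text{ sampled}}\pi_s\mathfrak R_{n_s,q_s}(\Phi_s),\qquad B(\mathcal G;K,\mathbf n)=\inf_\Phi V(\Phi).
$$
We call the first term of $V$ the *bias*. The same definitions apply to subclasses of $\mathcal G$. Suprema are assumed measurable; the rewrites constructed for Theorems 2 and 4 take finitely many values.

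**Lemma 1.** *For every $\mu\in K$,*
$$
\mathbb E\sup_{g,g'}\big[(\widehat R_\Phi-R_\mu)(g)-(\widehat R_\Phi-R_\mu)(g')\big]\le16\,V(\Phi).
$$
*In particular, a minimizer of $\widehat R_\Phi$ has expected estimation error at most $16V(\Phi)$.*

**On the loss function.** Call $\ell$ *symmetric* if $\ell(t,+1)+\ell(t,-1)=1$, as for the zero-one and scaled ramp losses. With $\ell_g=\ell(g,+1)$ we then have
$$
L_g(\mu)=\int\ell_g(\mu_+-\mu_-)=\int\ell_g(2\mu_+-\mu_{\rm u}).\tag{3}
$$
The three estimators of [1] are rewrites with zero bias. For instance, their PU estimator has $\varphi_{g,+}=2\ell_g$ and $\varphi_{g,{\rm u}}=1-\ell_g$.

## 3 Theoretical comparisons based on minimax risks

### 3.1 Risk bounds

We say that the reference pair is a *tie* if $R_0$ is constant on $\mathcal G$. For a symmetric loss this holds when $\pi=1/2$ and $q_+=q_-$. It also holds for any $\pi$ when the members of $\mathcal G$ agree outside the set $\{\pi q_+=(1-\pi)q_-\}$.

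**Theorem 2 (Optimality of rewriting).** *If the reference pair is a tie, then for every model $K$, class $\mathcal G$ and design $\mathbf n$,*
$$
\frac{B(\mathcal G;K,\mathbf n)-16/n}{96\ln n}\ \le\ M(K,\mathbf n)\ \le\ 16\,B(\mathcal G;K,\mathbf n).
$$

Thus no learner improves much on empirical minimization of the best rewrite, and the Rademacher analysis of that rewrite is nearly exact. The constants do not depend on the dimension, the class, the model or $\pi$.

For a single functional, linear estimators lose only a constant factor [10, 11]. In learning, the logarithm is essentially necessary.

**Theorem 3.** *There is a constant $c>0$ such that, for infinitely many $n$, some instance of Theorem 2 with the scaled ramp loss satisfies*
$$
B(\mathcal G;K,\mathbf n)\ \ge\ c\,\frac{\ln n}{\ln\ln n}\Big(M(K,\mathbf n)+\frac1n\Big).
$$

Without a tie, classifiers that are clearly suboptimal should not count, so the bound must be localized. Let $\mathcal G(\mu,\varepsilon)=\{g:R_\mu(g)\le R^*_\mu+\varepsilon\}$, and define the *critical radius*
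$$
r(K,\mathbf n)=\inf\big\{r>0:\ B(\mathcal G(\mu,\varepsilon);K,\mathbf n)\le\varepsilon/1024\ \text{ for all }\mu\in K,\ \varepsilon\ge r\big\}.
$$

**Theorem 4 (Arbitrary reference pairs).** *There are an absolute constant $A$ and an integer $t=O(\ln^2n)$ such that, for every $\pi$, reference pair, model, class and design,*
$$
M(K,t\mathbf n)\le r(K,\mathbf n)+\frac2n,\qquad r(K/A,A^2\mathbf n)\le6M(K,\mathbf n)\ln n+\frac1n .
$$
*The first bound is attained by repeatedly rewriting the risk and discarding classifiers.*

Hence the critical radius characterizes the minimax error up to logarithms and a constant dilation of the model. This includes problems with fast rates.

### 3.2 Finite-sample comparisons

Theorem 2 turns a comparison of bounds into a comparison of problems. Consider two designs with best bounds $B$ and $B'$, and suppose that
$$
B'-16/n'>1536\,B\ln n'.
$$
Then some rewritten risk minimizer for the first design has smaller worst-case error than *every* learner for the second. It remains to evaluate the bounds.

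In this and the next subsection, the loss is symmetric and the classes are modeled separately, so that $K=K_+\times K_-$. For a set $D\subset L^1$, define the one-sample complexity
$$
b_s(D)=\inf_{\{\varphi_g\}}\Big[\sup_{g,\ \mu\in D}\Big|\int(\ell_g-\varphi_g)\mu\Big|+\pi_s\mathfrak R_{n_s,q_s}(\{\varphi_g\})\Big].
$$
Write $B_{\rm pn}$, $B_{\rm pu}$ and $B_{\rm nu}$ for the best bounds when only the two indicated sources are observed.

**Theorem 5 (Finite-sample comparisons).** *We have*
$$
\max\{b_+(K_+),\,b_-(K_-)\}\le B_{\rm pn}\le b_+(K_+)+b_-(K_-).
$$
*If the positive class is the simpler one, in that $K_+\subset K_-$, then*
$$
\max\{2b_+(K_+),\,b_{\rm u}(K_-)\}\le B_{\rm pu}\le2b_+(K_+)+2b_{\rm u}(K_-).
$$

*Proof.* For PN learning, the upper bound follows by rewriting the two terms of $\int\ell_g(\mu_+-\mu_-)$ separately. The lower bound follows by restricting the bias to perturbations $(\mu,0)$ and $(0,\mu)$.

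For PU learning, rewrite the two terms of $\int\ell_g(2\mu_+-\mu_{\rm u})$ separately and use $\mu_{\rm u}\in2K_-$. For the lower bound, restrict the bias to $(\mu,-\mu)$ with $\mu\in K_+$, and to $(0,\mu)$ with $\mu\in K_-$. ∎

### 3.3 Asymptotic comparisons

With infinite U data, the best bounds have an exact form for every pair of class models.

**Theorem 6 (Asymptotic comparisons).** *If $n_{\rm u}=\infty$, then*
$$
B_{\rm pu}=2\,b_+(K_+\cap K_-),\qquad B_{\rm nu}=2\,b_-(K_+\cap K_-).
$$

*Proof.* The functions $\varphi_{g,\rm u}$ now carry no complexity term, so we may optimize them separately for each $g$. By the minimax theorem (stated in Appendix A),
$$
\inf_{\varphi_{\rm u}}\max_{\mu\in K}\Big[L_g(\mu)-\int\varphi_+\mu_+-\int\varphi_{\rm u}\mu_{\rm u}\Big]
=\max_{\mu\in K,\ \mu_{\rm u}=0}\Big[L_g(\mu)-\int\varphi_+\mu_+\Big].
$$
The constraint says that $\mu_-=-\mu_+$ with $\mu_+\in K_+\cap K_-$. By (3), the right-hand side is therefore $2\max_{\mu_+\in K_+\cap K_-}\int(\ell_g-\varphi_+/2)\mu_+$. By symmetry of the sets, both maxima are unchanged by inserting absolute values. Optimizing over the $\varphi_{g,+}$ gives the first identity. The second follows by exchanging the classes. ∎

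At a tie, Theorems 2, 5 and 6 give the following minimax errors, up to the factor $O(\ln n)$ and the additive term $O(1/n)$.

| PN | PU, $n_{\rm u}=\infty$ | NU, $n_{\rm u}=\infty$ |
|---|---|---|
| $b_+(K_+)+b_-(K_-)$ | $b_+(K_+\cap K_-)$ | $b_-(K_+\cap K_-)$ |

The reason for the intersection is that U data reveal $\mu_++\mu_-$. Labels are then needed only to attribute variations that could belong to either class.

The choice $\varphi_g=\ell_g$ recovers the Rademacher terms behind (1). That choice ignores the model, so it cannot benefit from the intersection.

As an illustration, let $\pi=1/2$, $q_+=q_-$ and $n_+=n_-$. With infinite U data the three expressions in (1) coincide. If $K_+=K_-$, the table confirms that PU and NU learning gain at most a logarithm. If the intersection is much simpler than one of the two models, *both* outperform PN learning. Section 4 shows that the gain can be polynomial.

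Theorems 5 and 6 hold for every subclass of $\mathcal G$. They therefore also evaluate the localized bounds of Theorem 4.

### 3.4 Remarks

The lower bounds in Theorems 2 and 4 come from one inequality.

**Lemma 7.** *For every integer $A\ge1$, every $\mu^0\in K/2$ and every $\varepsilon\ge0$ with $\mathcal G(\mu^0,\varepsilon)\neq\emptyset$,*
$$
A\cdot B\big(\mathcal G(\mu^0,\varepsilon);K/A,A^2\mathbf n\big)\le16\Big(\varepsilon+6M(K,\mathbf n)\ln n+\frac1n\Big).
$$

The proof has two parts. If no rewrite is good, duality produces a random perturbation that is a conditional mean of Rademacher noise and has a large effect on the optimal risk. This perturbation need not be hard to learn. We therefore replace it repeatedly by its posterior mean given a fresh training set. Each replacement changes the expected optimal risk by at most $M$ and shrinks the perturbation geometrically. After $O(\log n)$ replacements, nothing is left.

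The duality step is in the spirit of [11, 12], and representing an expected supremum by a coupling goes back to Fernique [15]. The information inequality is of the kind used in [16, 17]. We have not seen the iteration of posterior means elsewhere.

Theorem 2 also shows that classification is nearly as hard as estimation. Let $\mathcal G$ be all classifiers under the zero-one loss, and choose $\hat\mu\in K$ to minimize the oscillation of $\widehat R_\Phi-R_{\hat\mu}$ over $\mathcal G$. The oscillation of $R_{\hat\mu}-R_\mu$ equals the $L^1$ error in $\pi p_+-(1-\pi)p_-$, and by Lemma 1 its mean is at most $32V(\Phi)$. So this function can be estimated with error $O(M\ln n+1/n)$. Yang [18] proved equivalences of this type for supervised learning under entropy and richness conditions.

Finally, the proofs of Lemmas 1 and 7 use little about P, N and U data. They need finitely many independent samples whose densities are continuous affine functions of the unknown distribution and determine it with a bounded inverse in $L^1$. They therefore extend to label noise with a known invertible transition matrix, and to several unlabeled sets with known distinct priors. The constants then depend on the number of sources, and the additive term also depends on the norm of the inverse.

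## 4 Smooth class-conditional densities

For $\beta\in(0,\infty)^d$, let $\Lambda(\beta)$ be the set of densities on the torus $[0,1)^d$ whose restrictions to lines parallel to axis $j$ have $\beta_j$-Hölder norm at most $\lambda$. Put
$$
\gamma(\beta)=\Big(2+\sum_{j=1}^d1/\beta_j\Big)^{-1}.
$$
Suppose that $p_+\in\Lambda(\beta^+)$ and $p_-\in\Lambda(\beta^-)$. Let $\beta^\vee$ be the coordinatewise maximum of $\beta^+$ and $\beta^-$. Write $\gamma_\pm=\gamma(\beta^\pm)$ and $\gamma_\vee=\gamma(\beta^\vee)$. In this setting a direct argument gives the intersection rule with no logarithm, for every $\pi$ and for finite U data.

**Theorem 8.** *Fix $\pi$, $d$, $\beta^\pm$ and a sufficiently large $\lambda$. For every design, the minimax excess of the zero-one risk over the Bayes risk is, up to constant factors,*
$$
(n_++n_{\rm u})^{-\gamma_+}+(n_-+n_{\rm u})^{-\gamma_-}+(n_++n_-)^{-\gamma_\vee}.
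$$

PN learning thus has rate $n_+^{-\gamma_+}+n_-^{-\gamma_-}$. PU learning has rate $n_+^{-\gamma_\vee}$ once $n_{\rm u}\ge n_+^{\gamma_\vee/\min\{\gamma_+,\gamma_-\}}$, and NU learning behaves in the same way. With enough U data, it does not matter which class supplies the labels. Using a large sample for a rough component and a small sample for a smooth one is familiar from transfer learning [19]. Here the label exponent can exceed the exponents of *both* classes.

For example, let $p_+$ be Lipschitz in the first $d/2$ coordinates and $k$-smooth in the others, and let $p_-$ have the reverse pattern. Then
$$
\gamma_\pm<\frac{2}{d+4},\qquad \gamma_\vee=\frac1{2+d/k}\quad(k\ge1).
$$
For large $k$, PU learning is nearly parametric in $n_+$. PN learning remains slower than $n_+^{-2/(d+4)}$, however many N data are given.

## 5 Conclusions

Comparing Rademacher bounds is a valid way to compare PU, NU and PN learning on symmetric convex models, provided the bounds are optimized over biased rewrites. The comparison is accurate up to a logarithm, which is nearly necessary. It shows that U data reduce the labeling problem to the intersection of the class models.

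The results are statistical. The best rewrite depends on the model, and we give no efficient algorithm for general $\mathcal G$. Non-convex models, and the $\log\log n$ gap between Theorems 2 and 3, are not settled here.

## A Proofs

We use two standard results.

- *Sion's minimax theorem* [20]. Let $X$ be compact convex and $Y$ convex. If $f$ is concave and upper semicontinuous in $x$, and convex and lower semicontinuous in $y$, then $\inf_Y\max_Xf=\max_X\inf_Yf$.
- *The Donsker–Varadhan inequality.* If $\Omega'$ is a copy of $\Omega$ independent of $U$, then $\mathbb Ef(U,\Omega)\le I(U;\Omega)+\ln\mathbb Ee^{f(U,\Omega')}$. Here $I$ denotes mutual information.

### A.1 Proof of Lemma 1

Applying symmetrization to each sampled source and each sign bounds the left-hand side by
$$
2\cdot\text{bias}+4\sum_s\pi_s\mathfrak R_{n_s,p_s^\mu}(\Phi_s).
$$
It suffices to prove $\mathfrak R_{m,p^\mu_s}\le4\mathfrak R_{m,q_s}$.

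Write $S_m(p)=m\mathfrak R_{m,p}(\Phi_s)$. Since $q_s=(p_s^\mu+p_s^{-\mu})/2$, a sample of size $2m$ from $q_s$ contains at least $m$ draws from $p_s^\mu$ with probability at least $1/2$. Condition on which component generated each point. By Jensen's inequality, deleting terms cannot increase the expected supremum, and that expectation is always nonnegative. Hence
$$
\tfrac12S_m(p_s^\mu)\le S_{2m}(q_s)\le2S_m(q_s).\qquad\blacksquare
$$

### A.2 Proof of Lemma 7

It is enough to bound $B(\mathcal G';K/A,A^2\mathbf n)$ for finite $\mathcal G'\subset\mathcal G(\mu^0,\varepsilon)$. Indeed, a rewrite of a finite $\eta$-net extends to the whole subclass by copying the functions of the nearest net point. This increases the bias by at most $2\eta$.

Fix such a $\mathcal G'$, and abbreviate its best bound by $B$.

**Step 1: duality.** Let $\Omega$ consist of independent points $X_{s,i}\sim q_s$ and uniform signs $\sigma_{s,i}$, for sampled $s$ and $i\le A^2n_s$. Define
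$$
Z(\varphi)=\sum_{s\text{ sampled}}\frac{\pi_s}{A^2n_s}\sum_i\sigma_{s,i}\varphi_s(X_{s,i}),\qquad
e_g(\varphi)=\frac1A\max_{\nu\in K}\big[L_g(\nu)-\langle\varphi,\nu\rangle\big],
$$
and
$$
J(\Phi)=\mathbb E\max_{g\in\mathcal G'}\big[Z(\varphi_g)+e_g(\varphi_g)\big].
$$
By symmetry of $K$, we have $e_g\ge0$, and $\max_ge_g(\varphi_g)$ is the bias on $K/A$. By Jensen's inequality, $J(\Phi)$ is at least the bias and at least each of the Rademacher terms. There are at most three such terms, so $B\le4\inf_\Phi J(\Phi)$.

Let $w=(w_g(\Omega))_{g\in\mathcal G'}$ range over measurable probability vectors. These form a weakly compact convex subset of $L^2$. Sion's theorem gives
$$
\inf_\Phi J(\Phi)=\max_w\ \inf_\Phi\ \sum_g\mathbb E\big[w_g\,(Z(\varphi_g)+e_g(\varphi_g))\big].
$$
Take a maximizer $w$, and draw $G\in\mathcal G'$ from $w(\Omega)$. The infimum splits over $g$. For each $g$ of positive probability, a second use of Sion's theorem gives
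$$
\inf_\varphi\big\{\mathbb E[Z(\varphi)\mid G=g]+e_g(\varphi)\big\}
=\frac1A\max_{\nu\in K}\Big\{L_g(\nu)+\inf_\varphi\big(A\,\mathbb E[Z(\varphi)\mid G=g]-\langle\varphi,\nu\rangle\big)\Big\}.
$$
The inner infimum is that of a linear functional. It is $0$ if the functional vanishes, and $-\infty$ otherwise. Since $J\ge0$, no $g$ of positive probability can contribute $-\infty$. We obtain $\nu^g\in K$ such that
$$
A\,\mathbb E[Z(\varphi)\mid G]=\langle\varphi,\nu^G\rangle\ \text{ for all }\varphi,\qquad AB\le4\,\mathbb EL_G(\nu^G).\tag{4}
$$
If $n_{\rm u}=\infty$, then $Z$ does not involve $\varphi_{\rm u}$, and (4) forces $\nu^G_{\rm u}=0$.

**Step 2: an information inequality.** For $\nu\in K$, put $\delta_s=\nu_s/(\pi_sq_s)$, with $0/0=0$. By (2), $|\delta_s|\le1$. Define the *energy*
$$
\mathcal E(\nu)=\sum_{s\text{ sampled}}n_s\int\delta_s^2q_s\ \le\ n .
$$
Let $U$ be conditionally independent of $\Omega$ given $G$, and let $\bar\nu=\mathbb E[\nu^G\mid U]\in K$. We claim that
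$$
\mathbb E\,\mathcal E(\bar\nu)\le3\,I(U;G).\tag{5}
$$

Let $\bar\delta_s$ correspond to $\bar\nu$, and put
$$
F(U,\Omega)=\frac1A\sum_{s,i}\sigma_{s,i}\bar\delta_s(X_{s,i}).
$$
This is $Z(\varphi)$ for $\varphi_s=An_s\bar\delta_s/\pi_s$ on the sampled sources. Conditional independence and (4) give $\mathbb E[F\mid U]=\mathcal E(\bar\nu)$.

On the other hand, $\cosh x\le1+0.55x^2$ for $|x|\le1$. For an independent copy $\Omega'$, this gives
$$
\mathbb E\big[e^{F(U,\Omega')}\mid U\big]=\prod_s\Big(\int\cosh(\bar\delta_s/A)\,q_s\Big)^{A^2n_s}\le e^{0.55\,\mathcal E(\bar\nu)}.
$$
The Donsker–Varadhan inequality for $F-0.55\,\mathcal E(\bar\nu)$ now yields $0.45\,\mathbb E\mathcal E(\bar\nu)\le I(U;\Omega)\le I(U;G)$. This proves (5).

**Step 3: iterated posterior means.** Put $U_0=G$. Given $U_k$, define $\nu_k=\mathbb E[\nu^G\mid U_k]\in K$. Let $U_{k+1}$ be a fresh training set of design $\mathbf n$, drawn from the problem
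$$
\mu^0-\nu_k/4\in K.
$$
If $n_{\rm u}=\infty$, all these problems have the same marginal, so knowing it gives no information.

The variables $\Omega,U_0,U_1,\dots$ form a Markov chain. Therefore
$$
\mathbb E[\nu_k\mid U_{k+1}]=\nu_{k+1}.\tag{6}
$$
Since $\mu^0\in K/2$, we have $p_s^{\mu^0}\ge q_s/2$. Bound mutual information by the Kullback–Leibler divergence from the training distribution under $\mu^0$, and bound each one-point divergence by the $\chi^2$ divergence. This gives
$$
I(U_{k+1};G)\le I(U_{k+1};U_k)\le\mathbb E\sum_{s\text{ sampled}}n_s\,\chi^2\big(p_s^{\mu^0-\nu_k/4}\,\big\|\,p_s^{\mu^0}\big)\le\tfrac18\,\mathbb E\mathcal E(\nu_k).
$$
Together with (5), this implies
$$
\mathbb E\,\mathcal E(\nu_k)\le(3/8)^k\,n.\tag{7}
$$

**Step 4: telescoping.** Put $\rho_k=\mathbb ER^*_{\mu^0-\nu_k/4}$. Run any learner $\hat g$ on $U_{k+1}$. The risk is affine in the perturbation, so (6) gives
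$$
\mathbb ER_{\mu^0-\nu_k/4}(\hat g)=\mathbb ER_{\mu^0-\nu_{k+1}/4}(\hat g)\ge\rho_{k+1}.
$$
The worst-case error of the learner is at least its average error under the random problem $\mu^0-\nu_k/4$. Thus $M(K,\mathbf n)\ge\rho_{k+1}-\rho_k$ for every $k$. Summing up to $T=\lceil4\ln n\rceil\le6\ln n$ gives
$$
\rho_T-\rho_0\le6M(K,\mathbf n)\ln n.\tag{8}
$$

It remains to bound the two ends. Evaluating the risk at $G$ and using (4),
$$
\rho_0\le\mathbb E\big[R_{\mu^0}(G)-\tfrac14L_G(\nu^G)\big]\le R^*_{\mu^0}+\varepsilon-\frac{AB}{16}.
$$
For $\nu=\nu_T$, every observed source satisfies $\|\nu_s\|_1\le\sqrt{\mathcal E(\nu)}$. At least two sources are observed, and $\nu_{\rm u}=\nu_++\nu_-$. Hence $\|\nu_+\|_1+\|\nu_-\|_1\le3\sqrt{\mathcal E(\nu)}$. By (7),
$$
\rho_T\ge R^*_{\mu^0}-\tfrac34\sqrt{(3/8)^Tn}\ge R^*_{\mu^0}-\frac1n .
$$
Substituting both bounds in (8) proves the lemma. ∎

### A.3 Proofs of Theorems 2 and 4

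The upper bound in Theorem 2 is Lemma 1, with approximate minimizers if necessary. At a tie, $\mathcal G(0,0)=\mathcal G$. The lower bound is then Lemma 7 with $A=1$, $\mu^0=0$ and $\varepsilon=0$.

For the second inequality in Theorem 4, take $A=2^{15}$. Let $\mu^0\in K/A$ and $\varepsilon\ge6M(K,\mathbf n)\ln n+1/n$. Lemma 7 bounds $B(\mathcal G(\mu^0,\varepsilon);K/A,A^2\mathbf n)$ by $32\varepsilon/A=\varepsilon/1024$, as required.

For the first inequality, let $\mathcal H_0$ be a finite $1/(8n)$-net of $\mathcal G$. Put $\varepsilon_j=2^{-j}$, and let $k$ be the least odd integer at least $16\ln n$. Starting from $j=0$, repeat the following while $\varepsilon_j>\max\{r(K,\mathbf n),1/n\}$.

1. Choose a rewrite $\Phi$ of $\mathcal H_j$ with $V(\Phi)\le B(\mathcal H_j;K,\mathbf n)+\varepsilon_j/1024$.
2. Evaluate it on $k$ fresh training sets of design $\mathbf n$.
3. Let $\mathcal H_{j+1}$ consist of the $g\in\mathcal H_j$ that are within $\varepsilon_j/8$ of the empirical minimum on a majority of these sets.

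Return any survivor, or an arbitrary classifier if none remains.

Let $\mu$ be the truth, and let $g^*$ minimize $R_\mu$ on $\mathcal H_0$. Its estimation error is at most $1/(8n)$. We show that the invariant $g^*\in\mathcal H_j\subset\mathcal G(\mu,\varepsilon_j)$ persists with high probability. It holds for $j=0$.

If it holds at stage $j$, then $V(\Phi)\le\varepsilon_j/512$. Call a training set *good* if $\widehat R_\Phi-R_\mu$ has oscillation at most $\varepsilon_j/8$ on $\mathcal H_j$. By Lemma 1 and Markov's inequality, each set is good with probability at least $3/4$. By Hoeffding's inequality, a majority is good except with probability $e^{-k/8}\le n^{-2}$.

On a good set, $g^*$ passes the test, and every $g$ that passes has $R_\mu(g)\le R_\mu(g^*)+\varepsilon_j/4\le R^*_\mu+\varepsilon_j/2$. Any two majorities intersect, so the invariant holds at stage $j+1$.

There are at most $\lceil\log_2n\rceil$ stages, so the total failure probability is at most $1/n$. The expected error is therefore at most $r(K,\mathbf n)+2/n$, with $t=k\lceil\log_2n\rceil$. ∎

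### A.4 Proof of Theorem 3

The example is a tree of coordinate blocks. Noise can imitate any path as far as linear statistics can tell, but a quadratic statistic locates the active blocks.

**Construction.** Let $H$ be a large integer. Put $D_k=H^{6(k+1)}$ for $k\ge0$, and $D=D_1+\dots+D_H$. A *path* is a sequence $\tau=(\tau_1,\dots,\tau_H)$ with $\tau_k\in\{\pm1\}^{D_k}$. Its *node at level $k$* is $v_k=(\tau_1,\dots,\tau_{k-1})$.

An input $x$ has one block $x_v\in\{\pm1\}^{D_k}$ for every node $v$ at every level $k$. Let $q_+=q_-=q$ be uniform, and let $\pi=1/2$. The class $\mathcal G$ consists of the functions
$$
g_\tau(x)=\frac1H\sum_{k=1}^H\frac{\langle\tau_k,x_{v_k}\rangle}{D_k}\in[-1,1].
$$
For the scaled ramp loss, $\ell_g=(1-g)/2$, and the reference pair is a tie.

Choose an odd multiple $m$ of $3$ in $[4D^2,10D^2]$, and let $\mathbf n=(m,1,0)$. Put $\kappa=\mathbb E|\sum_{i\le m}\sigma_i|/m$, which lies in $[(2m)^{-1/2},m^{-1/2}]$. Define
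$$
f_\tau(x)=\frac12\prod_{k,j}(1+\kappa\tau_{k,j}x_{v_k,j})-\frac12\prod_{k,j}(1-\kappa\tau_{k,j}x_{v_k,j}).
$$
Then $\int f_\tau q=0$ and $|f_\tau|\le e^{\kappa D}/2\le1$. Let $K$ be the convex hull of the perturbations $\pm(f_\tau q/2,\,0)$.

**Every rewrite has a large bound.** Given $(X_i,\sigma_i)_{i\le m}$, define a random path $G$ recursively by $\tau_k=\operatorname{sign}\sum_i\sigma_iX_{i,v_k}$, coordinatewise. The vectors $Y_i=\sigma_iX_i$ are uniform and independent of the signs. The event $G=\tau$ fixes the majorities of $D$ independent coordinates of these vectors.

Given that event, $Y_i$ has density $\prod_{k,j}(1+\kappa\tau_{k,j}y_{v_k,j})$ with respect to $q$, and $\sigma_i$ remains an independent uniform sign. Therefore
$$
\mathbb E[\sigma_i\varphi(X_i)\mid G=\tau]=\int\varphi f_\tau q .
$$
Put $\mu^\tau=(-f_\tau q/2,0)$. Rademacher complexity is invariant under a change of sign, so for every rewrite,
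$$
\tfrac12\mathfrak R_{m,q}(\Phi_+)\ge\mathbb E\langle\varphi_{g_G},\mu^G\rangle\ge\mathbb EL_{g_G}(\mu^G)-\text{bias}.
$$
Since $L_{g_\tau}(\mu^\tau)=\frac14\int g_\tau f_\tau q=\kappa/4$, we conclude that $B\ge\kappa/4$.

**A better learner.** Let $\theta_v=\mathbb E_{p_+}X_v$. For $v$ at level $k$, put $a_v=\|\theta_v\|_2/\sqrt{D_k}$. Throughout $K$, the $a_v$ at each level sum to at most $\kappa$, and
$$
R(g_\tau)=\frac12-\frac1{4H}\sum_k\frac{\langle\tau_k,\theta_{v_k}\rangle}{D_k}.\tag{9}
$$
The $k$th summand is at most $a_{v_k}$ in absolute value. In particular, every estimation error is at most $\kappa/2$.

Split the P data into three equal parts, and let $\theta'_v,\theta''_v$ be the block means of the first two. Since $p_+\le2q$, all unit projections of $\theta'_v-\theta_v$ and $\theta''_v-\theta_v$ are sub-Gaussian with scale $C\kappa$. By the usual net argument [21], $\|\theta'_v\|_2\le C\kappa\sqrt{D_k}$ except with probability $e^{-D_k}$.

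Put $W_v=\langle\theta'_v,\theta''_v\rangle/D_k$. Then
$$
D_k(W_v-a_v^2)=\langle\theta'_v-\theta_v,\theta_v\rangle+\langle\theta'_v,\theta''_v-\theta_v\rangle .
$$
Conditioning on $\theta'_v$ in the second term gives
$$
|W_v-a_v^2|\le C\kappa^2\sqrt{D_{k-1}/D_k}=C\kappa^2H^{-3},
$$
except with probability $Ce^{-3D_{k-1}}$. Level $k$ has at most $2^{2D_{k-1}}$ nodes. For large $H$, a union bound shows that $|W_v-a_v^2|\le\kappa^2/(2H^2)$ at all nodes, with probability at least $1-1/H$. We work on this event.

*Mark* the root and every node with $W_v\ge\kappa^2/H^2$. Marked nodes other than the root have $a_v\ge\kappa/(\sqrt2H)$, so there are at most $2H^2$ marked nodes. Unmarked nodes have $a_v\le2\kappa/H$.

For a node $v$ at level $k$, let $S(v)$ be the sum of the first $k-1$ summands in (9). It is the same for all paths through $v$. If $v$ is the deepest marked node of a path, the full sum differs from $S(v)$ by at most $\kappa+H\cdot2\kappa/H=3\kappa$.

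The third part of the data estimates each $S(v)$ without bias and with variance at most $12/(mD_1)$. The expected largest error over the marked nodes is therefore at most $2H^2\cdot5\kappa H^{-6}\le\kappa$. We thus estimate all risks in (9) with expected uniform error at most $\kappa/H$. Minimizing these estimates, and accounting for the failure event, gives $M\le3\kappa/H$.

Finally, $1/n\le\kappa/H$, so $B\ge(H/16)(M+1/n)$. Since $H\le\ln n\le CH\ln H$, the theorem follows. ∎

### A.5 Proof of Theorem 8

Put $a=\pi p_+$ and $b=(1-\pi)p_-$. Constants may depend on $\pi,d,\beta^\pm,\lambda$.

**Upper bound.** The excess risk of $\operatorname{sign}\hat f$ is at most $\|\hat f-(a-b)\|_1$, so it suffices to estimate $a-b$.

Fix a bounded, compactly supported kernel on $\mathbb R$ of order at least $\max_j\beta^\vee_j$ [22]. Let $T^{\beta,m}$ be the product of the coordinatewise convolutions with bandwidths $h_j=m^{-\gamma(\beta)/\beta_j}$. These convolutions commute and are uniformly bounded on $L^1$ and $L^\infty$. The $j$th one changes a function that is $\beta_j$-Hölder in coordinate $j$ by at most $Ch_j^{\beta_j}$.

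Consequently, for $f\in\Lambda(\beta)$ and for the empirical distribution $\widehat P$ of $m$ draws from any density $p$,
$$
\|(I-T^{\beta,m})f\|_1\le Cm^{-\gamma(\beta)},\qquad
\mathbb E\|T^{\beta,m}(\widehat P-p)\|_1\le C\Big(m\prod_jh_j\Big)^{-1/2}=Cm^{-\gamma(\beta)}.\tag{10}
$$
By exchanging the classes, we may assume $n_+\ge n_-$.

*Case $n_{\rm u}\ge n_+$.* Put $T_\pm=T^{\beta^\pm,n_{\rm u}}$ and
$$
\hat p=(T_++T_--T_+T_-)\widehat P_{\rm u}.
$$
Its bias is $-(I-T_+)(I-T_-)(a+b)$. By (10), $\mathbb E\|\hat p-p_{\rm u}\|_1\le C(n_{\rm u}^{-\gamma_+}+n_{\rm u}^{-\gamma_-})$. If $n_{\rm u}=\infty$, take $\hat p=p_{\rm u}$.

Factor $T^{\beta^\vee,n_+}=S_+S_-$. Here $S_+$ smooths the coordinates with $\beta^+_j\ge\beta^-_j$, and $S_-$ smooths the others. Both $(I-S_+)a$ and $(I-S_-)b$ are $O(n_+^{-\gamma_\vee})$. Define
$$
\hat a=\pi S_+S_-\widehat P_++(I-S_-)\hat p .
$$
We have the identity
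$$
a-S_+S_-a-(I-S_-)(a+b)=S_-(I-S_+)a-(I-S_-)b .
$$
With (10), it gives $\mathbb E\|\hat a-a\|_1\le Cn_+^{-\gamma_\vee}+C\,\mathbb E\|\hat p-p_{\rm u}\|_1$. Take $\hat f=2\hat a-\hat p$.

*Case $n_{\rm u}<n_+$.* Let $\hat a=\pi T^{\beta^+,n_+}\widehat P_+$. If $n_-\ge n_{\rm u}$, let $\hat b=(1-\pi)T^{\beta^-,n_-}\widehat P_-$. Otherwise let $\hat b=T^{\beta^-,n_{\rm u}}(\widehat P_{\rm u}-\hat a)$. By (10), $\hat f=\hat a-\hat b$ has expected error $O(n_+^{-\gamma_+}+\max\{n_-,n_{\rm u}\}^{-\gamma_-})$.

Both cases give the stated rate. In both, $\hat f$ is linear in the empirical distributions, so $\operatorname{sign}\hat f$ minimizes a rewritten risk.

**Lower bound.** Fix smooth positive densities $q_\pm$ with $\pi q_+=(1-\pi)q_-$ on $[0,1/2]^d$. Take $\lambda$ at least twice their Hölder norms. We use three families of perturbations, each of which affects only two sources.

| Perturbation | Smoothness $\beta$ | Number $m$ of affected data |
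|---|---|---|
| $(\psi_\tau,0)$ | $\beta^+$ | $n_++n_{\rm u}$ |
| $(0,\psi_\tau)$ | $\beta^-$ | $n_-+n_{\rm u}$ |
| $(\psi_\tau,-\psi_\tau)$ | $\beta^\vee$ | $n_++n_-$ |

Consider a row with $m<\infty$, and put $\gamma=\gamma(\beta)$. Split side $j$ of $[0,1/2]^d$ into $\lceil m^{\gamma/\beta_j}\rceil$ equal parts. This gives $N\ge m^{1-2\gamma}$ boxes. Let $\psi_k$ be a fixed nonzero smooth bump with zero integral, rescaled into the interior of box $k$ with unchanged height. Put
$$
\psi_\tau=c\,m^{-\gamma}\sum_{k\le N}\tau_k\psi_k,\qquad\tau\in\{\pm1\}^N.
$$
For small $c$, the perturbed densities are bounded below and lie in $\Lambda(\beta^\pm)$.

Flipping one $\tau_k$ changes the law of the training data by Kullback–Leibler divergence at most $Cc^2m^{1-2\gamma}/N\le Cc^2$. For small $c$, the two laws are therefore within total variation $1/2$.

The flip also reverses the sign of $a-b$ on box $k$. For any classifier, its two excess risks on that box sum to at least $c\,m^{-\gamma}\|\psi_k\|_1\ge c'm^{-\gamma}/N$. Averaging over $\tau$ and summing over the boxes, as in Assouad's lemma [22], gives expected excess risk at least $c'm^{-\gamma}/4$.

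The three rows give the three terms of the theorem. ∎
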